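# Sharp global convergence of the generalized Fischer–Burmeister neural network for convex and composite complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the steepest descent neural network of Chen, Ko and Pan for the nonlinear complementarity problem. Its energy is built from the generalized Fischer–Burmeister function with parameter $p>1$. We prove global convergence for two classes of continuously differentiable mappings whose energy may have unbounded level sets. For Lipschitz gradients of convex functions, a nonempty bounded solution set is globally asymptotically stable and the residual is $O(t^{-1/(p+1)})$, with an optimal exponent. If unbounded solution sets are admitted, the residual tends to zero along all trajectories of all solvable problems of this class if and only if $p\le2$. For solvable problems with $F(x)=A^TG(Ax)+q$, where $G$ is strongly monotone or has a uniform $P$-property compatible with the blocks of $A$, every trajectory converges exponentially to a solution. On each level set, the exponential decay starts within a time of order the $(p+1)$-th power of the initial distance to the solution set, and this order is optimal.

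**Key words.** Nonlinear complementarity problem, neural network, generalized Fischer–Burmeister function, global stability, convergence rate.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad \langle x,F(x)\rangle=0. \tag{1}$$

It models optimality and equilibrium conditions of many kinds [6]. We denote its solution set by $S$.

A standard way to treat (1) is to minimize a merit function that vanishes exactly on $S$. For $p\in(1,\infty)$, the generalized Fischer–Burmeister (FB) function and its half square are

$$\phi_p(a,b)=\|(a,b)\|_p-(a+b),\qquad \psi_p(a,b)=\tfrac12\phi_p(a,b)^2 .$$

The choice $p=2$ gives the FB function [7]. With $\Phi_p(x)=(\phi_p(x_i,F_i(x)))_{i=1}^n$, the function $\Psi_p=\frac12\|\Phi_p\|^2$ is a continuously differentiable merit function. We call $\Psi_p$ the energy and $\|\Phi_p\|$ the residual. Chen, Ko and Pan [5], following the work of Liao, Qi and Qi [9] for $p=2$, proposed the neural network

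$$\frac{dx(t)}{dt}=-\rho\nabla\Psi_p(x(t)),\qquad x(0)=x_0, \tag{2}$$

where $\rho>0$. They showed that a solution is asymptotically stable if it is an isolated equilibrium, and exponentially stable if it is regular. Their global result [5, Theorem 4.1] treats strongly monotone mappings and uniform $P$-functions. In these cases the level sets of $\Psi_p$ are bounded and every accumulation point of a trajectory solves (1).

Bounded level sets are a strong requirement, which already fails for $n=1$ and $F\equiv1$. The usual remedy is to change the energy, as with the penalized FB function [4]. Networks based on other NCP-functions and on smoothing, together with their stability, are studied in [1, 2]. Recently, Liu and Hu [10] proved global convergence of a different FB system, of primal–dual type, for strongly convex programs with affine constraints.

In this paper we leave the network (2) unchanged and dispense with bounded level sets. We obtain three results.

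- Let $F$ be the Lipschitz gradient of a convex function, and let $S$ be nonempty and bounded. Then $S$ is globally asymptotically stable for every $p>1$, and the residual is $O(t^{-1/(p+1)})$. The exponent is optimal (Theorem 4.1 and Example 5.2).
- Consider the same mappings with $S$ only assumed nonempty. The energy tends to zero along all trajectories of all these problems if and only if $p\le2$ (Theorem 4.2).
- Let $F$ be a uniform $P$-composite (Definition 2.1), a class that contains both classes in [5, Theorem 4.1]. If $S\neq\emptyset$, every trajectory converges exponentially to a solution, for every $p>1$. Solutions may be degenerate and nonisolated, and $S$ may be unbounded. On each level set the transient time is $O(\operatorname{dist}(x_0,S)^{p+1})$, and we identify the problems for which this order is attained (Theorem 4.3).

Chen, Ko and Pan recall that a smaller $p$ often gives better global convergence in descent methods, and they ask whether such effects occur in (2). Our results confirm this in the worst-case sense.

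The proofs use Lyapunov functions other than $\Psi_p$. For convex problems we start from the forward–backward envelope [12], which is the objective minus Fukushima's regularized gap function [8]. The composite structure comes from the local error bound theory of Luo and Tseng [11, 13]. That theory makes exponential convergence near $S$ the expected behavior, and our contribution concerns trajectories far from $S$.

Throughout, $\|\cdot\|$ is the Euclidean norm, $F'$ is the Jacobian, and $\mathbb R^I$ is the subspace of vectors supported on an index set $I$. We write $\mathcal L_\gamma=\{x:\Psi_p(x)\le\gamma\}$. After rescaling time we take $\rho=1$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $F$, $p$ and a fixed level $\gamma$, but not on the point or the time.

## 2 Preliminaries

This section introduces the two classes of mappings and collects the required facts about $\phi_p$, trajectories and convex functions.

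**Definition 2.1** The mapping $F$ is said to be

(a) a *Lipschitz convex gradient* if $F=\nabla f$ for a convex function $f$ on $\mathbb R^n$, and $F$ is Lipschitz continuous with some constant $L>0$;

(b) a *uniform $P$-composite* if $F(x)=A^TG(Ax)+q$, where $q\in\mathbb R^n$, the matrix $A=\operatorname{diag}(A^1,\dots,A^k)\in\mathbb R^{l\times n}$ has rectangular blocks of arbitrary rank, and $G:\mathbb R^l\to\mathbb R^l$ is continuously differentiable and satisfies, for some $\mu>0$,

$$\max_{1\le\nu\le k}\langle \xi^\nu-\hat\xi^\nu,\,G^\nu(\xi)-G^\nu(\hat\xi)\rangle\ge\mu\|\xi-\hat\xi\|^2\qquad\forall\,\xi,\hat\xi\in\mathbb R^l. \tag{3}$$

The superscript $\nu$ refers to the blocks of $A$.

Condition (3) is the uniform $P$-property on a Cartesian product [6]. For $k=1$ it says that $G$ is strongly monotone, and $A$ is then arbitrary. Taking $A$ to be the identity, with one block or with $n$ blocks, gives the strongly monotone mappings and the uniform $P$-functions.

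The first estimate in the next lemma is known [5, 14].

**Lemma 2.1** For $(a,b)\in\mathbb R^2$ put $m=\min\{a,b\}$, $u=\nabla_a\psi_p(a,b)$, $v=\nabla_b\psi_p(a,b)$ and $\tau=|m|/\|(a,b)\|_p\in[0,1]$, with $\tau=0$ at the origin. Then the following hold.

(a) $c|m|\le|\phi_p(a,b)|\le C|m|$ and $|u|+|v|\le C|m|$.

(b) $mu\ge cm^2\tau^p$ and $uv\ge cm^2\tau^p$.

(c) $|m-u-v|\le C|m|\tau^{p-1}$.

(d) If $a\ge|b|$, then $|u|\le C|b|\tau^p$ and $|v-b|+|\phi_p(a,b)+b|\le C|b|\tau^{p-1}$.

(e) If $m_j\ne0$ and $u_j/m_j\to0$ along a sequence $(a_j,b_j)$, then $m_j=b_j$ for large $j$ and $v_j/m_j\to1$.

**Proof.** The function $r=-\phi_p$ has the sign of $m$. Away from the origin, $u=\alpha r$ and $v=\beta r$, where

$$\alpha=1-\frac{\operatorname{sgn}(a)|a|^{p-1}}{\|(a,b)\|_p^{p-1}}\ge0,\qquad \beta=1-\frac{\operatorname{sgn}(b)|b|^{p-1}}{\|(a,b)\|_p^{p-1}}\ge0 .$$

By homogeneity we may work on the unit circle of the $p$-norm. There $\alpha$ vanishes only at $(1,0)$, $\beta$ only at $(0,1)$, and $m$ only at these two points. At $(a,b)=(1,s)$ with $s\to0$ we have

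$$m=s,\quad r=s+O(|s|^p),\quad \alpha=\left(1-\tfrac1p+o(1)\right)|s|^p,\quad \beta=1+O(|s|^{p-1}), \tag{4}$$

and symmetric formulas hold at $(s,1)$. These give (a)–(d) near the two points, and compactness gives them elsewhere. In (e) we have $\alpha_j\to0$ by (a). Hence the normalized points tend to $(1,0)$, and (4) applies. □

We apply the lemma to each pair $(x_i,F_i(x))$ and obtain vectors $m(x),u(x),v(x)$ and numbers $\tau_i(x)$. We also write

$$N(x)=\|\Phi_p(x)\|,\qquad g(x)=\nabla\Psi_p(x)=u(x)+F'(x)^Tv(x).$$

Thus $c\|m\|\le N\le C\|m\|$, and $g$ is continuous. A *trajectory* is any maximal forward solution of (2). Trajectories exist by Peano's theorem, and we do not need uniqueness.

**Lemma 2.2** Every trajectory is defined on $[0,\infty)$ and satisfies $\frac d{dt}\Psi_p(x(t))=-\|g(x(t))\|^2$ and

$$\|x(t)-x(s)\|^2\le(t-s)\big(\Psi_p(x(s))-\Psi_p(x(t))\big),\qquad 0\le s\le t. \tag{5}$$

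Moreover, $\|x(t)\|=o(\sqrt t)$ as $t\to\infty$, and a trajectory that reaches $S$ is constant afterwards.

**Proof.** The identity is the chain rule, and (5) follows by the Cauchy–Schwarz inequality. Inequality (5) excludes blow-up in finite time and gives the last assertion. It also yields $\limsup_{t\to\infty}\|x(t)\|^2/t\le\Psi_p(x(s))-\lim_{t\to\infty}\Psi_p(x(t))$. Now let $s\to\infty$. □

**Definition 2.2** A nonempty closed set of equilibria is *Lyapunov stable* if, for each $\varepsilon>0$, there is $\delta>0$ such that all trajectories starting within distance $\delta$ of it stay within distance $\varepsilon$. It is *globally asymptotically stable* if, in addition, the distance from every trajectory to the set tends to zero.

**Lemma 2.3** Let $A$ and $G$ be as in Definition 2.1(b). If $u_iv_i\ge0$ for all $i$ and $u+A^TG'(\xi)^TAv=0$, then $Av=0$ and $u=0$.

**Proof.** Put $B=G'(\xi)$. By (3), no $h\ne0$ satisfies $\langle h^\nu,(Bh)^\nu\rangle\le0$ for all $\nu$. We first show that $B^T$ has the same property.

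The matrix $I+B$ is invertible. Let $Q=(I-B)(I+B)^{-1}$ and $z=(I+B)h$. The inequalities above read $\|z^\nu\|\le\|(Qz)^\nu\|$. They hold for all $\nu$ exactly when $z=DQz$ for some block diagonal $D$ with $\|D\|\le1$. The property therefore means that $\det(I-DQ)\ne0$ for all such $D$. Replacing $B$ by $B^T$ replaces $Q$ by $Q^T$, and $\det(I-DQ^T)=\det(I-D^TQ)$. So $B^T$ has the property too.

For $h=Av$ we have $\langle h^\nu,(B^Th)^\nu\rangle=-\langle u^\nu,v^\nu\rangle\le0$ for all $\nu$. Hence $Av=0$, and then $u=0$. □

The last lemma changes the Hessian of a convex function along a curve while keeping the gradient there. Its logarithmic cutoff is the device behind Gromov's local flexibility lemma; see [3].

**Lemma 2.4** Let $f_0\in C^\infty(\mathbb R^n)$ be convex with bounded Hessian, and let $e_0$ be a unit vector. For $s\ge s_0-1$, let $\Gamma(s)$ be a $C^\infty$ curve with $\langle\Gamma(s),e_0\rangle=s$, and let $B(s)$ be a bounded $C^\infty$ family of symmetric matrices with $B(s)\Gamma'(s)=0$. Assume that $H(s)=\nabla^2f_0(\Gamma(s))$ and $H(s)+B(s)$ are positive definite. Then there is a convex $f\in C^\infty(\mathbb R^n)$ with bounded Hessian such that $f=f_0$ at distance at least $1$ from the curve, and

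$$\nabla f(\Gamma(s))=\nabla f_0(\Gamma(s)),\qquad \nabla^2f(\Gamma(s))=H(s)+B(s)\qquad\forall s\ge s_0.$$

**Proof.** Choose smooth functions $\theta_j\ge0$, $j\ge0$, compactly supported in $(s_0+j-1,s_0+j+1)$, whose sum is at most $1$ and equals $1$ on $[s_0,\infty)$. Write $s=\langle x,e_0\rangle$ and $d=x-\Gamma(s)$, and define

$$Q_j(x)=\tfrac12\theta_j(s)\langle B(s)d,d\rangle,$$

extended by zero. The Jacobian of $d$ is $I-\Gamma'e_0^T$, and $B\Gamma'=0$. Hence, for $\|d\|\le1$ and with constants depending on $j$,

$$Q_j=O(\|d\|^2),\qquad\nabla Q_j=O(\|d\|),\qquad\nabla^2Q_j=\theta_j(s)B(s)+O(\|d\|).$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $\delta_j\in(0,1)$, put $\chi_j(r)=\chi(\delta_j\log(r/\delta_j))$ and $\chi_j(0)=1$. This function equals $1$ near $0$, vanishes for $r\ge\delta_j$, and satisfies $|r\chi_j'|+|r^2\chi_j''|=O(\delta_j)$. Therefore $P_j=\chi_j(\|d\|)Q_j$ is smooth, and

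$$\nabla^2P_j=\chi_j(\|d\|)\theta_j(s)B(s)+O(\delta_j).$$

Let $\eta(s)>0$ be the minimum of $1$ and the least eigenvalues of $H(s)$ and $H(s)+B(s)$. Choose $\delta_j$ so small that, on the support of $P_j$, both this error term and $\nabla^2f_0(x)-H(s)$ have norm at most $\eta(s)/4$. Put $f=f_0+\sum_jP_j$, a locally finite sum.

A point lies in at most two of the supports. If it lies in none, then $\nabla^2f=\nabla^2f_0$ there. Otherwise $\nabla^2f$ is within $3\eta(s)/4$ of $H(s)+\beta B(s)$ for some $\beta\in[0,1]$. So $\nabla^2f$ is positive semidefinite and bounded. On the curve we have $\nabla P_j=0$ and $\nabla^2P_j=\theta_jB$, which gives the stated derivatives. □

## 3 Neural network model

We now construct Lyapunov functions for (2). First let $F=\nabla f$ be a Lipschitz convex gradient with $S\ne\emptyset$. Then $S$ is the set of minimizers of $f$ on $\mathbb R^n_+$. Let $f^*$ be the minimum value and put

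$$E(x)=f(x)-f^*-\langle F(x),m(x)\rangle+\tfrac12\|m(x)\|^2 .$$

Up to a constant, this is the forward–backward envelope with unit step. Part (a) below is standard [12], and part (b) links $E$ to the network.

**Proposition 3.1** Let $F$ be a Lipschitz convex gradient with $S\neq\emptyset$. Put $R(x)=1+\|x\|$ and $\sigma=\max\{0,2-p\}\in[0,1)$.

(a) $E$ is continuously differentiable, $\nabla E=(I-F')m$, and

$$-\tfrac L2\|m\|^2\le f(x-m)-f^*-\tfrac L2\|m\|^2\le E(x)\le\|m\|\operatorname{dist}(x,S). \tag{6}$$

(b) Along every trajectory, as long as $N>0$,

$$\frac{dE}{dt}\le-c\,\frac{N^{p+2}}{R^p}+C\Big(\frac RN\Big)^{\sigma}\|g\|^2. \tag{7}$$

**Proof.** (a) Write $y=F(x)$ and $H=F'(x)$. Since $y-m=(y-x)_+$, we have $E=f-f^*+\frac12\|(y-x)_+\|^2-\frac12\|y\|^2$. Differentiation gives the gradient.

The lower bounds in (6) follow from $x-m\ge0$ and $f(x-m)\le f(x)-\langle y,m\rangle+\frac L2\|m\|^2$. For $x^*\in S$ we have $\langle y-m,x-m\rangle=0$ and $\langle y-m,x^*\rangle\ge0$. By convexity,

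$$E(x)\le\langle y,x-m-x^*\rangle+\tfrac12\|m\|^2\le\langle m,x-x^*\rangle-\tfrac12\|m\|^2,$$

which gives the upper bound.

(b) Put $D=\langle u,v\rangle$, $e=m-u-v$ and $\theta=N/R$. Lipschitz continuity gives $\|(x_i,y_i)\|_p\le CR$, and hence $\theta\le C$. By Lemma 2.1(b), retaining in the last step an index with largest $|m_i|$,

$$D\ge c\sum_im_i^2\tau_i^p\ge cN^2\theta^p. \tag{8}$$

If $p\ge2$, then $\tau_i^{2p-2}\le\tau_i^p$. If $p<2$, the cases $\tau_i\ge\theta$ and $\tau_i<\theta$ show that $\tau_i^{2p-2}\le\theta^{p-2}(\tau_i^p+\theta^p)$. For every $p$, Lemma 2.1(c) and (8) therefore give

$$\|e\|^2\le C\theta^{-\sigma}D .$$

The matrix $H$ is symmetric with eigenvalues in $[0,L]$, and $g=u+Hv$. Hence

$$\langle v,g\rangle\ge D+\frac{\|Hv\|^2}{L},\qquad \nabla E=v-Hv+(I-H)(g-Hv+e).$$

It follows that

$$-\langle\nabla E,g\rangle\le-D-\frac{\|Hv\|^2}L+C\big(\|Hv\|+\|g\|+\theta^{-\sigma/2}\sqrt D\big)\|g\|\le-\frac D2+C\theta^{-\sigma}\|g\|^2,$$

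by Young's inequality and $\theta\le C$. Together with (8), this proves (7). □

For the rest of this section, $F$ is a uniform $P$-composite, and we put $\Theta(x)=(Ax,m(x))$. We do not assume that $S$ is nonempty.

**Proposition 3.2** The mappings $\Theta$, $F$ and $F'$ are bounded on each $\mathcal L_\gamma$.

**Proof.** Since $m$ is bounded there, it suffices to bound $Ax$. Let $I=\{i:F_i(x)\le x_i\}$, and obtain $\hat x$ from $x$ by setting the components in $I$ to zero. The remaining components of $\hat x$, and those of $F_I(x)$, are components of $m(x)$. So $\hat x$, $F(\hat x)$ and $F_I(x)$ are bounded.

Let $d$ be the vector of least norm in $\mathbb R^I$ with $Ad=A(x-\hat x)$. There are finitely many index sets, so $\|d\|\le C\|Ad\|$. By (3),

$$\mu\|Ad\|^2\le\max_\nu\langle d^\nu,F^\nu(x)-F^\nu(\hat x)\rangle\le\|d\|\,\|F_I(x)-F_I(\hat x)\|\le C\|Ad\| .$$

Hence $Ax=A\hat x+Ad$ is bounded. □

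The network can be slow only near finitely many values of $\Theta$. To describe them, let $Z$ be the set of pairs $(\xi,z)\in\mathbb R^l\times\mathbb R^n$ such that, with $y=A^TG(\xi)+q$ and for some index set $I$,

$$z\ne0,\qquad Az=0,\qquad z\le y,\qquad z\in\mathbb R^I,\qquad z_I=y_I,\qquad \xi\in A\mathbb R^I. \tag{9}$$

**Proposition 3.3**

(a) The set $Z$ is finite.

(b) For each $\gamma$ and each open set $U\supseteq Z$, there is $\eta>0$ such that $\|g(x)\|\ge\eta\|m(x)\|$ whenever $x\in\mathcal L_\gamma$ and $\Theta(x)\notin U$.

(c) There are $\varepsilon,\omega>0$ such that $\|g(x)\|^2\ge\omega N(x)^2$ whenever $N(x)\le\varepsilon$.

**Proof.** (a) Suppose $(\xi,z)$ and $(\hat\xi,\hat z)$ satisfy (9) with the same $I$. Then $\|z-\hat z\|^2=\langle z-\hat z,y-\hat y\rangle=0$, because $A(z-\hat z)=0$. Thus $z=\hat z$ and $y_I=\hat y_I$. Write $\xi-\hat\xi=Ad$ with $d\in\mathbb R^I$. Each product in (3) equals $\langle d^\nu,y^\nu-\hat y^\nu\rangle=0$, so $\xi=\hat\xi$.

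(b) Suppose not. Then there are $x_j\in\mathcal L_\gamma$ with $\Theta(x_j)\notin U$, $s_j=\|m(x_j)\|>0$ and $g(x_j)/s_j\to0$. By Proposition 3.2 and Lemma 2.1(a), we may pass to a subsequence on which the set $I=\{i:m_i(x_j)=F_i(x_j)\}$ is constant and

$$Ax_j\to\xi,\quad s_j\to s,\quad \frac{m(x_j)}{s_j}\to e,\quad\frac{u(x_j)}{s_j}\to\bar u,\quad\frac{v(x_j)}{s_j}\to\bar v .$$

Lemmas 2.1(b) and 2.3 give $\bar u=0$ and $A\bar v=0$. If $e_i=0$, then $\bar v_i=0$ by Lemma 2.1(a). If $e_i\ne0$, then $i\in I$ and $\bar v_i=e_i$ by Lemma 2.1(e). Thus $e$ is a unit vector in $\mathbb R^I$ with $Ae=0$, and

$$\langle e,q\rangle=\langle e,F(x_j)\rangle=\langle e,m(x_j)\rangle=s_j(1+o(1)).$$

The left side does not depend on $j$. It is therefore positive and equal to $s$.

Put $z=se=\lim m(x_j)$. The first five conditions in (9) hold. For $i\notin I$, the $i$-th component of $x_j$ equals $m_i(x_j)$ and tends to zero. So $\xi$ lies in the closed subspace $A\mathbb R^I$. Hence $\Theta(x_j)\to(\xi,z)\in Z\subseteq U$, a contradiction.

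(c) By (a), there is $\delta>0$ such that $U=\{(\xi,z):\|z\|>\delta\}$ contains $Z$. Apply (b) with this $U$ and $\gamma=1$, and use $c\|m\|\le N\le C\|m\|$. □

Near each point of $Z$, a linear function decreases along the trajectories. The next proof joins these functions into one.

**Proposition 3.4** Suppose that $w=A^T\zeta+q\ge0$ for some $\zeta\in\mathbb R^l$, and let $\varepsilon$ be as in Proposition 3.3(c). Every trajectory starting in $\mathcal L_\gamma$ enters $\{N\le\varepsilon\}$ by the time $C(1+|\langle w,x_0\rangle|)^{p+1}$.

**Proof.** Surround the points $(\xi,z)$ of $Z$ by open balls with disjoint closures, and let $U$ be their union. Recall that $F(x)$ is a continuous function of $Ax$. We can thus take the balls so small that, when $\Theta(x)$ lies in the ball around $(\xi,z)$,

$$z_i\ne0\ \Longrightarrow\ m_i(x)/z_i\ge\tfrac12,\qquad\quad z_i<y_i\ \Longrightarrow\ m_i(x)<F_i(x). \tag{10}$$

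In the second case $x_i=m_i(x)$. For such $x$ we therefore have

$$\langle z,x\rangle-\langle w,x\rangle=\langle z-y,m(x)\rangle+\langle G(\xi)-\zeta,Ax\rangle ,$$

which is a linear function of $\Theta(x)$. Choose a smooth compactly supported function $h$ that agrees on each ball with the corresponding linear function, and set

$$V_0(x)=\langle w,x\rangle+h(\Theta(x)),\qquad V=V_0+K\Psi_p+K' .$$

These functions are locally Lipschitz. By Proposition 3.2, $|dV_0/dt|\le C\|g\|$ almost everywhere along trajectories in $\mathcal L_\gamma$. Where $N\ge\varepsilon$ and $\Theta\notin U$, Proposition 3.3(b) bounds $\|g\|$ away from zero. We choose $K>0$ so that $dV/dt\le-1$ at almost all such times.

On $\mathcal L_\gamma$ the components of $x$ are bounded below, since $x\ge m(x)$. Hence so is $\langle w,x\rangle$, and we can choose $K'$ so that

$$1+|\langle w,x\rangle|\le V(x)\le C(1+|\langle w,x\rangle|)\qquad\forall x\in\mathcal L_\gamma .$$

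Now let $x\in\mathcal L_\gamma$ with $\Theta(x)$ in the ball around $(\xi,z)$. Near $x$ we have $V_0=\langle z,\cdot\rangle$. Since $Az=0$,

$$\frac{dV}{dt}\le-\langle z,g\rangle=-\sum_iz_iu_i .$$

Every product $z_iu_i$ is nonnegative, by (10) and Lemma 2.1(b). Moreover, (9) gives $\langle z,w\rangle=\langle z,y\rangle=\|z\|^2>0$, so some index $i$ has $z_i>0$ and $w_i>0$. For this index, $|x_i|\le CV$, $|F_i(x)|\le C$ and $m_i\ge z_i/2$. Thus $\tau_i\ge c/V$, and Lemma 2.1(b) gives $z_iu_i\ge cV^{-p}$.

In both regions we have $d(V^{p+1})/dt\le-c$ almost everywhere while $N\ge\varepsilon$. Since $V\ge1$, the assertion follows. □

## 4 Convergence and stability of the trajectory

We treat in turn convex problems with bounded solution sets, general solvable convex problems, and composite problems.

**Theorem 4.1** Let $p>1$, let $F$ be a Lipschitz convex gradient, and let $S$ be nonempty and bounded. Then $S$ is globally asymptotically stable. For each $\gamma>0$ there is $C$ such that every trajectory starting in $\mathcal L_\gamma$ satisfies

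$$\|x(t)\|\le C(1+\|x_0\|),\qquad\|\Phi_p(x(t))\|\le\frac{C(1+\|x_0\|)}{t^{1/(p+1)}}\qquad\forall t>0. \tag{11}$$

**Proof.** By Lemma 2.2, it suffices to prove (11) while $N>0$. There $\|g\|^2=-N\dot N$.

Since $f$ is convex and $S$ is nonempty and bounded, $f(z)-f^*\ge c\|z\|-C$ on $\mathbb R^n_+$. By (6), adding a suitable constant to $E$ gives a function $W$ with $cR\le W\le CR$ on $\mathcal L_\gamma$. Inequality (7) implies $\dot W\le-CW^\sigma N^{1-\sigma}\dot N$, and so

$$\frac d{dt}\big(W^{1-\sigma}+CN^{2-\sigma}\big)\le0 .$$

As $\sigma<1$, we obtain $R(x(t))\le CR_0$, where $R_0=1+\|x_0\|$. This is the first estimate.

Next, $R^\sigma N^{1-\sigma}\le CR\le CR_0$. Thus (7) and (6) give

$$\dot E\le-cR_0^{-p}N^{p+2}-CR_0\dot N,\qquad |E|\le CR_0N .$$

For a sufficiently large constant $K$, the function $Y=E+KR_0N$ therefore satisfies

$$R_0N\le Y\le CR_0N,\qquad \dot Y\le-cR_0^{-p}N^{p+2}\le-cR_0^{-2p-2}Y^{p+2}.$$

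Integration gives $Y^{-(p+1)}\ge cR_0^{-2p-2}\,t$. Hence $N\le Y/R_0\le CR_0t^{-1/(p+1)}$.

By (11), every trajectory is bounded and all its accumulation points lie in $S$. So $\operatorname{dist}(x(t),S)\to0$. Finally, for each $\varepsilon>0$, the energy has a positive minimum on the compact set $\{x:\operatorname{dist}(x,S)=\varepsilon\}$. Trajectories starting close enough to $S$ have smaller energy and cannot cross this set. This proves Lyapunov stability. □

When $S$ may be unbounded, the FB function itself is the borderline case.

**Theorem 4.2**

(a) Let $1<p\le2$. If $F$ is a Lipschitz convex gradient and $S\ne\emptyset$, then $\Psi_p(x(t))\to0$ along every trajectory.

(b) Let $p>2$. There is a $C^\infty$ Lipschitz convex gradient on $\mathbb R^4$ with $S\ne\emptyset$ for which some trajectory satisfies $\|x(t)\|\to\infty$ and $\Psi_p(x(t))\to3/8$.

**Proof.** (a) Suppose that $N$ stays above a positive number along a trajectory. In this part, constants may depend on that trajectory. By (6), $E$ is bounded below along it. We integrate (7), using $R(x(t))\le C(1+\sqrt t)$ and $\int_0^\infty\|g\|^2dt\le\Psi_p(x_0)$, and obtain

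$$\int_0^tR(x(s))^{-p}\,ds\le Ct^{1-p/2}\qquad\forall t\ge1 .$$

On the other hand, $R(x(s))=o(\sqrt s)$ by Lemma 2.2. Hence $t^{p/2-1}\int_{t/2}^tR(x(s))^{-p}ds\to\infty$, a contradiction.

(b) We choose a convex function and a helix, and then adjust the Hessian along the helix so that it becomes a trajectory.

*Step 1: the function.* Let $e_0=\frac12(1,1,1,1)^T$, and write $x=se_0+w$ with $w\perp e_0$. The function

$$k(x)=\sqrt{1+\|w\|^2}+\log(1+\exp(-s))$$

has a bounded gradient and a bounded positive definite Hessian. Let $h$ be a $C^\infty$ convex function on $\mathbb R$ with $h'=0$ on $(-\infty,4/3]$ and $h'=1$ on $[5/3,\infty)$. Then $f_0=h\circ k$ is convex with bounded Hessian. It is constant near $se_0$ for large $s$.

*Step 2: the helix.* Let $\zeta(s)$ run with unit speed around a small circle on the unit sphere of $e_0^\perp$. We take the circle so close to $\frac12(1,1,-1,-1)^T$ that no component of $\zeta$ vanishes. Fix $0<\epsilon<(p-2)/2$ and, for $s\ge1$, put

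$$r(s)=\sqrt3+s^{-\epsilon},\qquad \delta(s)=-r'(s)=\epsilon s^{-1-\epsilon},\qquad \Gamma(s)=se_0+r(s)\zeta(s).$$

On this curve $k>2$, so $H(s)=\nabla^2f_0(\Gamma(s))$ is positive definite. With $y(s)=\nabla f_0(\Gamma(s))$, we have $\Gamma'=e_0+r\zeta'-\delta\zeta$ and

$$y=\frac{r\zeta}{\sqrt{1+r^2}}+O(\exp(-s)),\qquad y'=H\Gamma'=\frac{r\zeta'}{\sqrt{1+r^2}}-\frac{\delta\zeta}{(1+r^2)^{3/2}}+O(\exp(-s)).$$

Let $u(s),v(s)$ be the vectors of partial derivatives of $\psi_p$ at the pairs $(\Gamma_i(s),y_i(s))$. They are $C^\infty$ for large $s$, because no $\Gamma_i$ or $y_i$ vanishes. Since $\Gamma_i=s/2+O(1)$, Lemma 2.1(d) and the choice of $\epsilon$ give

$$u=O(s^{-p})=o(\delta^2),\qquad v-y=O(s^{1-p})=o(\delta).$$

The vectors $e_0,\zeta,\zeta'$ are orthonormal. Hence, as $s\to\infty$,

$$\|\Gamma'\|^2\to4,\quad\langle\Gamma',y'\rangle\to\frac32,\quad\frac{\langle v,\Gamma'\rangle}\delta\to-\frac{\sqrt3}2,\quad\frac{\langle v,y'\rangle}\delta\to-\frac{\sqrt3}{16}. \tag{12}$$

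*Step 3: the Hessian.* For large $s$ define

$$\lambda=-\frac{\langle u,\Gamma'\rangle+\langle v,y'\rangle}{\|\Gamma'\|^2},\qquad\kappa=\frac{\langle v,y'\rangle}{\langle\Gamma',y'\rangle},\qquad z=v-\kappa\Gamma',\qquad b=-\lambda\Gamma'-u-\kappa y' .$$

These definitions give $\langle z,y'\rangle=0$ and $\langle b,\Gamma'\rangle=0$. By (12), $\lambda/\delta\to\sqrt3/64$, $\|b\|=O(\delta)$, and

$$\langle b,z\rangle=\langle b,v\rangle=-\lambda\langle v,\Gamma'\rangle-\langle u,v\rangle-\frac{\langle v,y'\rangle^2}{\langle\Gamma',y'\rangle}=\Big(\frac3{128}-\frac1{128}+o(1)\Big)\delta^2 .$$

Choose $s_0$ so large that these functions are smooth, $\lambda>0$ and $\langle b,z\rangle>0$ for $s\ge s_0-1$. We use the BFGS correction

$$B=\frac{bb^T}{\langle b,z\rangle}-\frac{Hzz^TH}{\langle z,Hz\rangle}.$$

The first fraction is bounded by the estimates just obtained, and the second lies between $0$ and $H$. So $B$ is bounded. The two orthogonality relations give $B\Gamma'=0$. The matrix $H-Hzz^TH/\langle z,Hz\rangle$ is positive semidefinite with kernel $\mathbb Rz$, and $\langle b,z\rangle>0$, so $H+B$ is positive definite. Finally, $(H+B)z=b$ and $(H+B)\Gamma'=y'$, whence

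$$u+(H+B)v=u+b+\kappa y'=-\lambda\Gamma'. \tag{13}$$

*Step 4: the trajectory.* Let $f$ be given by Lemma 2.4, and let $F=\nabla f$. For large $s$, the point $se_0\ge0$ has distance at least $\sqrt3$ from the curve, and so $F(se_0)=0$. Thus $S\ne\emptyset$.

By (13), $\nabla\Psi_p(\Gamma(s))=-\lambda(s)\Gamma'(s)$ for $s\ge s_0$. Since $\lambda$ is smooth, positive and bounded, the solution of $\dot s=\lambda(s)$, $s(0)=s_0$, exists for all $t\ge0$ and tends to infinity. Hence $x(t)=\Gamma(s(t))$ is a trajectory and $\|x(t)\|\to\infty$. By Lemma 2.1(d), its energy tends to $\frac12\lim\|y\|^2=3/8$. □

For composite mappings, neither boundedness of $S$ nor a restriction on $p$ is needed.

**Theorem 4.3** Let $p>1$, and let $F$ be a uniform $P$-composite with $S\neq\emptyset$. Write $d_0=\operatorname{dist}(x_0,S)$. There are $\omega,\delta>0$ and, for each $\gamma>0$, a constant $C$ such that the following hold.

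(a) Every trajectory starting in $\mathcal L_\gamma$ converges to a point $x^\infty\in S$. With $T=Cd_0^{\,p+1}$,

$$\|x(t)-x^\infty\|+\|\Phi_p(x(t))\|\le C\min\{1,d_0\}\,e^{-\omega(t-T)}\qquad\forall t\ge T. \tag{14}$$

(b) If $d_0\le\delta$, then (14) holds with $T=0$. In particular, every solution is Lyapunov stable, and $S$ is globally asymptotically stable.

(c) If $\langle q,d\rangle=0$ for all $d$ in the cone $\mathcal K=\{d\ge0:Ad=0\}$, then (14) also holds with $T=C$.

(d) Otherwise, there are $c>0$ and initial states in one level set, with $d_0\to\infty$, whose trajectories satisfy $\|\Phi_p(x(t))\|\ge c$ for $0\le t\le cd_0^{\,p+1}$.

**Proof.** We first assume only that $w=A^T\zeta+q\ge0$ for some $\zeta$. Take $\varepsilon,\omega$ from Proposition 3.3(c). By Proposition 3.4, the first time $t_1$ with $N\le\varepsilon$ satisfies

$$t_1\le C(1+|\langle w,x_0\rangle|)^{p+1}. \tag{15}$$

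We now use the classical length argument of Łojasiewicz. For $t\ge t_1$, and while $N>0$, we have $-\dot N=\|g\|^2/N\ge\sqrt\omega\,\|\dot x\|$ and $-\dot N\ge\omega N$. So the trajectory has finite length and converges to some $x^\infty\in S$, with

$$\sqrt\omega\,\|x(t)-x^\infty\|\le N(x(t))\le N(x(t_1))\,e^{-\omega(t-t_1)}\qquad\forall t\ge t_1. \tag{16}$$

By Farkas' lemma, such a $\zeta$ exists whenever $\langle q,\cdot\rangle\ge0$ on $\mathcal K$. This condition therefore implies solvability, a fact that we use in (d).

(a), (b) Fix $x^*\in S$ and take $w=F(x^*)$. Any $x\in S$ satisfies $(x_i-x_i^*)(F_i(x)-w_i)\le0$ for all $i$. By (3), $Ax=Ax^*$, so $F(x)=w$ and $\langle w,x\rangle=0$. Consequently $|\langle w,x_0\rangle|\le\|w\|d_0$.

Since $G$ is Lipschitz on bounded sets and $Ax$ is constant on $S$, we have $N(x_0)\le Cd_0$ for $d_0\le1$, with $C$ independent of $\gamma$. Thus there is $\delta>0$ such that $t_1=0$ for $d_0\le\delta$. For $d_0>\delta$, (15) gives $t_1\le Cd_0^{\,p+1}$. In all cases $N(x(t_1))\le C\min\{1,d_0\}$. Both estimates now follow from (16).

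For $d_0\le\delta$ they give $\|x(t)-x_0\|\le Cd_0$ for all $t\ge0$. This proves Lyapunov stability of $S$ and of each of its points.

(c) By Farkas' lemma, $\hat w=A^T\hat\zeta-q\ge0$ for some $\hat\zeta$. On $\mathcal L_\gamma$, both $\langle w,x\rangle$ and $\langle\hat w,x\rangle$ are bounded below, and their sum is bounded by Proposition 3.2. So $\langle w,x\rangle$ is bounded there, and (15) gives $t_1\le C$.

(d) Choose $d\in\mathcal K$ with maximal support $I$, so that $\mathcal K\subseteq\mathbb R^I$. On $\mathcal K$ the function $\langle q,\cdot\rangle=\langle w,\cdot\rangle$ is not identically zero, and $w\ge0$. Hence $\langle w,d\rangle>0$.

Let $z$ be the orthogonal projection of $q$ onto $\mathbb R^I\cap\ker A$. Then $z\ne0$, and $q-z$ is orthogonal to $\mathcal K$. By the fact noted above, the NCP for $F-z$ has a solution $\bar x$. The vector $F(\bar x)-z$ is nonnegative and orthogonal to $d$, so $F_I(\bar x)=z_I$.

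Take $x_0=\bar x+rd$ with $r$ large. Then $cr\le d_0\le Cr$ and $F(x_0)=F(\bar x)$. The components of $\Phi_p(x_0)$ outside $I$ vanish. Lemma 2.1(d) gives

$$\Psi_p(x_0)\le\tfrac12\|z\|^2+Cr^{1-p}\le\gamma:=\|z\|^2 .$$

Put $c_0=\frac12\min_{i\in I}d_i$, and let $x\in\mathcal L_\gamma$ with $\|x-x_0\|\le c_0r$. Then $x_i\ge c_0r$ for $i\in I$, while $F(x)$ is bounded. Also $\langle z,F(x)\rangle=\langle z,q\rangle=\|z\|^2$, so $\|F_I(x)\|\ge\|z\|$. By Lemma 2.1(d) again,

$$\Psi_p(x)\ge\tfrac12\|F_I(x)\|^2-Cr^{1-p}\ge\tfrac12\|z\|^2-Cr^{1-p}.$$

Until the trajectory leaves this ball, its residual is at least $\|z\|/2$ and its energy drops by at most $Cr^{1-p}$. By (5), the exit time $t$ satisfies $c_0^2r^2\le Ctr^{1-p}$. Hence $t\ge cr^{p+1}$. □

**Remark 4.1**

(a) When $A$ is the identity, $\mathcal K=\{0\}$, and the proof shows that $S$ is a single point. Theorem 4.3 then gives the convergence in [5, Theorem 4.1(b)] for every $p>1$, with an exponential rate.

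(b) Theorem 4.3 covers every solvable linear complementarity problem whose matrix $M$ is positive semidefinite and satisfies $d^TMd=0\Rightarrow Md=0$. Indeed, $\ker M=\ker M^T$ in this case. If the rows of $A$ form an orthonormal basis of $(\ker M)^\perp$, then $M=A^T(AMA^T)A$ and $AMA^T$ is positive definite. For $M=0$, take $A=0$.

(c) The advantage of a large $p$ reported in [5] concerns initial states near a solution. In the global estimates above, a larger $p$ gives a worse sharp exponent. For convex problems with unbounded solution sets, $p>2$ can prevent convergence altogether.

## 5 Examples

The first two examples show that (11) is sharp. The third illustrates the scope of Theorem 4.3.

**Example 5.1** Let $n=1$ and $F\equiv1$, so that $S=\{0\}$. Every $x\ge0$ lies in $\mathcal L_{1/2}$. By (4), $N(x)\to1$ and $g(x)=(1-1/p+o(1))x^{-p}$ as $x\to\infty$. Moving from a large $x_0$ to $x_0/2$ takes a time of order $x_0^{p+1}$, during which the residual stays close to $1$. So the factor $1+\|x_0\|$ in the residual bound (11) cannot be replaced by $o(\|x_0\|)$.

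**Example 5.2** Let $n=1$ and, for $j\ge1$, let $\epsilon_j=2^{-j^2}$ and $J_j=[1+2^{-j},\,1+\frac32 2^{-j}]$. Choose a nondecreasing Lipschitz $C^\infty$ function $F$ that vanishes only at $1$ and equals $\epsilon_j$ on $J_j$. Smooth interpolation is possible because $\epsilon_j$ decays faster than every power of $2^{-j}$. Then $F$ is a Lipschitz convex gradient and $S=\{1\}$.

By Theorem 4.1, a trajectory from $x_0=2$ crosses every $J_j$. On $J_j$, Lemma 2.1 gives $|g|=|u|\le C\epsilon_j^{p+1}$ and $N\ge c\epsilon_j$. The left endpoint is therefore reached at a time $t_j\ge c2^{-j}\epsilon_j^{-(p+1)}$. For every $a>1/(p+1)$,

$$t_j^{\,a}\,\|\Phi_p(x(t_j))\|\ge c\,2^{(a(p+1)-1)j^2-aj}\to\infty .$$

Thus, for each $p>1$, the exponent in (11) cannot be increased, even for a single trajectory.

**Example 5.3** Let $G:\mathbb R^2\to\mathbb R^2$ be a continuously differentiable uniform $P$-function with $G(0)=0$. With $\xi=(x_1-x_2,\,x_3-x_4)$, put

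$$F(x)=\big(G_1(\xi),\,-G_1(\xi),\,G_2(\xi)+1,\,-G_2(\xi)\big)^T .$$

This is a uniform $P$-composite with two blocks, and it need not be monotone. No point satisfies $F(x)>0$. The solution set is the ray $\{(s,s,0,0):s\ge0\}$, so every solution is nonisolated and degenerate. Nevertheless, every trajectory converges exponentially to a solution by Theorem 4.3. The vector $d=(0,0,1,1)^T$ shows that part (d) applies.

## 6 Conclusions

We have proved global convergence results for the generalized FB network without bounded level sets. For Lipschitz convex gradients with a nonempty bounded solution set, the sharp decay exponent of the residual is $1/(p+1)$. Over all solvable problems of that class, the energy is guaranteed to tend to zero exactly when $p\le2$. For solvable uniform $P$-composites, every trajectory converges exponentially, after a transient whose worst-case order on a level set is $\operatorname{dist}(x_0,S)^{p+1}$.

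Theorem 4.2(a) concerns only the energy. Whether the trajectory itself stays bounded under its assumptions is not settled here.
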